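# A Viscosity Algorithm for General Split Feasibility Problems with Minimax Optimal Sweeps in Any Prescribed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consistent split feasibility problems with countably many sets in Hilbert spaces, given a bound on the norm of the operator. Infeasibility is measured by a weighted sum of squared distances. For every finite order of projections we construct a nonexpansive mapping, called a sweep. In infinite dimensions its worst-case infeasibility is exactly the least possible for a deterministic method using that order. A viscosity algorithm built from these sweeps can follow any control in which every set recurs infinitely often. Under the usual conditions on the viscosity parameters, it converges strongly to the solution selected by the algorithm of Eslamian and Latif. When paired sets have equal weights, we also show that a deterministic adaptive choice of the order gains at most an absolute factor over the best prescribed order.

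## 1. Introduction

Let $H$ and $K$ be real Hilbert spaces and $A:H\to K$ a bounded linear operator. Given nonempty closed convex sets $C_i\subset H$ and $Q_i\subset K$, $i\in\mathcal I$, we look for a point of
$$\Omega=\{x\in H:\ x\in C_i,\ Ax\in Q_i\text{ for all }i\in\mathcal I\}.\tag{1}$$

(a) The case $\mathcal I=\{1\}$ is the split feasibility problem (SFP) of Censor and Elfving [1], for which Byrne [2] devised the CQ algorithm.

(b) The case $\mathcal I=\{1,\dots,p\}$ is the multiple-set split feasibility problem (MSSFP) [3]. Wang and Xu [4] proved weak convergence of a method that visits the sets cyclically.

(c) The case $\mathcal I=\mathbb N$ is the general split feasibility problem (GSFP) of Eslamian and Latif [5].

Following Moudafi's viscosity method [6], Eslamian and Latif took a contraction $f$ and formed the convex combinations
$$x_{n+1}=\alpha_nx_n+\beta_nf(x_n)+\sum_{i=1}^\infty\gamma_{n,i}P_{C_i}\bigl(I-\lambda_{n,i}A^*(I-P_{Q_i})A\bigr)x_n.\tag{2}$$
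Suppose that $\Omega\ne\emptyset$, $\beta_n\to0$ and $\sum\beta_n=\infty$. Suppose also that, for each $i$, $\liminf_n\alpha_n\gamma_{n,i}>0$ and $\{\lambda_{n,i}\}_n$ lies in a compact subset of $(0,2/\|A\|^2)$. Then [5, Theorem 6] gives $x_n\to x^\star=P_\Omega f(x^\star)$. These hypotheses force each set to be used at every sufficiently late step, and the theorem provides no estimate.

Strong convergence for infinite families has since been obtained for wider classes of operators and controls; see, for example, [7, 8]. Rates for Halpern and viscosity iterations were derived from error bounds in [9] for finite families and in [10] for countable ones.

Without error bounds, the natural quantity to estimate is the proximity function of [3]. After dividing $A$ and the $Q_i$ by a known bound for $\|A\|$, we assume from now on that $\|A\|\le1$. We give $C_i$ the label $i$ and $Q_i$ the label $-i$, put $J=\{\pm i:i\in\mathcal I\}$, and fix weights $\mu_j>0$ with $\sum_{j\in J}\mu_j=1$. The proximity function is
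$$G(x)=\sum_{i\in\mathcal I}\Bigl(\mu_i\operatorname{dist}(x,C_i)^2+\mu_{-i}\operatorname{dist}(Ax,Q_i)^2\Bigr).\tag{3}$$

For finite families, the rate $G=O(M^{-2})$ after $M$ projections follows from accelerated gradient methods [11]. Woodworth and Srebro [12] gave lower bounds for finite sums with proximal oracles. Kovalev and Borodich [13] and Zhang and Jaillet [14] obtained rates of optimal order when finitely many components are evaluated in nested loops or with different periods. Exact optimal constants are known for linear equations [15], for smooth and two-term composite minimization [16, 17], and for certain problems involving two subspaces [18]. We know of no exact result for many convex sets or for an arbitrary order of projections.

In this paper, we attach to each finite order $w$ a number $\tau(w)$, the value of a finite-dimensional convex program. We construct a nonexpansive mapping $T_w$ that performs its projections in the order $w$ and, when $\Omega\neq\emptyset$, satisfies
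$$G(T_wu)\le \operatorname{dist}(u,\Omega)^2/\tau(w)^2 .$$
A viscosity algorithm that uses these mappings in place of the average in (2) converges strongly to the same point $x^\star$ (Theorem 6). In infinite dimensions, no deterministic method using the order $w$ can lower the constant $\tau(w)^{-2}$ at all (Theorem 7). The algorithm can follow any control in which every set recurs infinitely often (Corollary 8).

If $\mu_{-i}=\mu_i$, the worst-case rate $O(M^{-2})$ is attainable by a deterministic method if and only if $\sum\mu_i^{1/3}<\infty$ (Theorem 9). In contrast, (2) cannot guarantee better than order $1/n$ after $n$ full steps (Remark 10). Our estimates concern $G$ rather than $\|x_n-x^\star\|$, and our lower bounds do not cover randomized methods.

Several tools are borrowed. The lifting that absorbs $A$ is a form of the one in [19]. Triangular resolvent schemes governed by a positive semidefinite matrix appear in [20]. The adversary that reveals orthonormal vectors one at a time is classical; see [12, 15]. What we add is the program defining $\tau(w)$, whose primal solution yields the algorithm and whose dual solution yields the hardest problem.

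## 2. Preliminaries

The metric projection onto a nonempty closed convex set $C$ satisfies
$$\langle x-P_Cx,z-P_Cx\rangle\le0\quad(z\in C),\qquad \|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle.\tag{4}$$
We also use the minimax theorem [21]: $\min\max=\max\min$ for a continuous convex-concave function on a product of compact convex subsets of Euclidean spaces.

**Lemma 1** (see [22]). *Let $\xi_n\ge0$ and $\xi_{n+1}\le(1-t_n)\xi_n+t_n\delta_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $\xi_n\to0$.*

An *order* is a word $w=(i_1,\dots,i_M)\in J^M$, $M\ge0$. We put $N=2M+1$ and insert an auxiliary label $0$:
$$(j_1,\dots,j_N)=(0,i_1,0,i_2,\dots,0,i_M,0).$$
A *schedule* for $w$ consists of real numbers $\eta_s$ and $v_{s,j}$, for $0\le s\le N$ and $j\in J$, such that
$$\eta_0=v_{0,j}=0,\qquad v_{s,j}=v_{s-1,j}\ \text{ if }j\ne j_s,\qquad \eta_s=\eta_{s-1}\ \text{ if }j_s<0.\tag{5}$$
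One may picture a leader $\eta$ on a line, with one follower for each set. A follower moves only when its set is used, and the leader rests while a set $Q_i$ is used. Schedules form a finite-dimensional vector space. Define
$$q_s=\sum_{j\in J}\mu_j(v_{s,j}-\eta_s)^2,\qquad \tau(w)=\sup\{\eta_N:\ q_s\le1\text{ for all }s\},\tag{6}$$
where the supremum is over schedules. The number $\tau(w)$ depends only on $w$ and the weights.

A schedule is *monotone* if all the sequences $(\eta_s)_s$ and $(v_{s,j})_s$ are nondecreasing with values in $[0,\eta_N]$. The monotone schedules with $\eta_N=1$ form a compact convex set $\mathcal P$. It contains the schedule whose only nonzero entry is $\eta_N=1$. For a probability vector $a=(a_1,\dots,a_N)$, put
$$F_w(a)=\min_{\mathcal P}\sum_{s=1}^Na_sq_s .$$

**Lemma 2.** (i) *Every schedule with $\eta_N=1$ satisfies $\sum_sa_sq_s\ge F_w(a)$.*

(ii) *We have $1\le\tau(w)<\infty$ and $\max_aF_w(a)=\tau(w)^{-2}$. The supremum in (6) is attained by a monotone schedule.*

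*Proof.* (i) Put $a_0=0$, let $\varepsilon>0$, and give $\mathbb R^{N+1}$ the squared norm $\sum_s(a_s+\varepsilon)y_s^2$. Let $\xi$ be the projection of a vector $y$ onto the cone of nondecreasing vectors.

If $\xi_{s-1}<\xi_s$, we can slightly raise $\xi_{s-1}$, or slightly lower $\xi_s$, without leaving the cone. Minimality then gives $y_{s-1}\le\xi_{s-1}<\xi_s\le y_s$. Thus $y_{s-1}=y_s$ implies $\xi_{s-1}=\xi_s$. In the same way, $\xi_0\le y_0$ and $\xi_N\ge y_N$.

Apply this projection, followed by truncation to $[0,1]$, to $(\eta_s)_s$ and to each $(v_{s,j})_s$. By the preceding paragraph, the result belongs to $\mathcal P$. Both operations are nonexpansive, so $F_w(a)\le\sum_s(a_s+\varepsilon)q_s$, where $q_s$ refers to the original schedule. Let $\varepsilon\to0$.

(ii) Let $\sigma\ge0$ be given by $\sigma^2=\min_{\mathcal P}\max_sq_s$, so that $\sigma\le1$. If all $q_s$ vanish, every follower coincides with the leader. Since some follower rests at each step, this forces $\eta_N=0$. Hence $\sigma>0$.

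The minimax theorem gives $\max_aF_w(a)=\sigma^2$. By (i), every schedule with $\eta_N=1$ has $\max_sq_s\ge\sigma^2$. By homogeneity $\tau(w)=1/\sigma$, and a minimizer in $\mathcal P$, divided by $\sigma$, attains the supremum. ∎

**Lemma 3.** (i) *If $w$ is a subsequence of $w'$, then $\tau(w)\le\tau(w')$.*

(ii) *For a concatenation, $\tau(ww')\le\tau(w)+2\tau(w')$.*

(iii) *Given integers $n_j\ge0$ with finite sum, there is an order $w$ containing each $j$ exactly $n_j$ times such that $\tau(w)^{-2}\le\sum_j\mu_j(2n_j+1)^{-2}$.*

*Proof.* (i) Keep all positions fixed at the additional steps.

(ii) Take a schedule for $ww'$ with all $q_s\le1$, and let $M$ be the length of $w$. Its states up to $2M+1$ form a schedule for $w$, so $\eta_{2M+1}\le\tau(w)$. Subtracting state $2M+1$ from the later states gives a schedule for $w'$ with an idle first step. By the triangle inequality, this schedule has all $q_s\le4$. The leader therefore advances by at most a further $2\tau(w')$.

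(iii) Put $h_j=1/(2n_j+1)$. List the pairs $(j,l)$, $1\le l\le n_j$, by nondecreasing value of $(2l-1)h_j$, and let $w$ be the resulting word of labels. At the odd steps, move the leader through these values and finally to $1$. At the step belonging to $(j,l)$, move follower $j$ from $(2l-2)h_j$ to $2lh_j$. Then $|v_{s,j}-\eta_s|\le h_j$ throughout, and rescaling proves the claim. ∎

We now construct the sweep. On $K\times H$ consider the positive semidefinite form
$$[(y,h),(y',h')]=\langle y,y'\rangle+\langle h,h'\rangle-\langle Ah,Ah'\rangle\tag{7}$$
and its seminorm $|\cdot|$. With $Ux=(Ax,x)$, we have
$$|Ux|=\|x\|,\qquad |(y,h)|\ge\|y\|,\qquad [(y,h),Ux]=\langle h+A^*(y-Ah),x\rangle .$$
Put $C_0=H$ and define
$$\Pi_i(y,h)=UP_{C_i}\bigl(h+A^*(y-Ah)\bigr)\quad(i\ge0),\qquad \Pi_{-i}(y,h)=(P_{Q_i}y,h)\quad(i\ge1).\tag{8}$$
These are the two halves of a CQ step, because $\Pi_i\Pi_{-i}U=UP_{C_i}(I-A^*(I-P_{Q_i})A)$. By (4), each of them satisfies
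$$|\Pi_jZ-\Pi_jZ'|^2\le[Z-Z',\Pi_jZ-\Pi_jZ'].\tag{9}$$

Fix a monotone schedule attaining $\tau=\tau(w)$. Define unit vectors $\omega_s\in\ell^2(J\cup\{0\})$ by
$$\omega_s(j)=\sqrt{\mu_j}\,(v_{s,j}-\eta_s)\quad(j\in J),\qquad\omega_s(0)=\sqrt{1-q_s}.$$
Put $\Delta_0=\omega_0$, $\Delta_s=\omega_s-\omega_{s-1}$ for $s\ge1$, and
$$\theta_{s,r}=-\frac{2\langle\Delta_s,\Delta_r\rangle}{\|\Delta_s\|^2}\qquad(0\le r<s\le N).\tag{10}$$
If $\Delta_s=0$, take $\theta_{s,r}=1/s$ instead. The equality $\|\omega_s\|=\|\omega_{s-1}\|$ gives $2\langle\Delta_s,\omega_{s-1}\rangle=-\|\Delta_s\|^2$, so $\sum_{r<s}\theta_{s,r}=1$ in all cases.

For $u\in H$, define the *sweep* $T_wu$ by
$$c_0=Uu,\qquad c_s=\Pi_{j_s}\Bigl(\sum_{r<s}\theta_{s,r}c_r\Bigr),\qquad UT_wu=\frac1\tau\sum_{s=1}^N(\eta_s-\eta_{s-1})c_s.\tag{11}$$
Only steps with $j_s\ge0$ contribute to the last sum. The sum therefore lies in $UH$, and $T_wu$ is well defined. A sweep uses $M$ projections, in the order $w$, and $O(M+1)$ evaluations of $A$ and $A^*$. Its coefficients do not depend on $A$, on the sets, or on $u$.

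**Lemma 4.** *The mapping $T_w$ is nonexpansive and fixes each point of $\Omega$. If $\Omega\ne\emptyset$, then*
$$G(T_wu)\le\frac{\operatorname{dist}(u,\Omega)^2}{\tau(w)^2}\qquad(u\in H).\tag{12}$$

*Proof.* Let $c_s$ and $c_s'$ be generated from $u$ and $u'$, and put $d_s=c_s-c_s'$. Consider
$$\Phi_s=\sum_{r,l\le s}\langle\Delta_r,\Delta_l\rangle[d_r,d_l]=\sum_{j\in J\cup\{0\}}\Bigl|\sum_{r\le s}\Delta_r(j)d_r\Bigr|^2 .$$
Then $\Phi_0=\|u-u'\|^2$, and (9) and (10) give
$$\Phi_s-\Phi_{s-1}=\|\Delta_s\|^2\Bigl(|d_s|^2-\Bigl[\sum_{r<s}\theta_{s,r}d_r,\ d_s\Bigr]\Bigr)\le0 .$$
Write
$$X_{s,j}=\sum_{r=1}^s(v_{r,j}-v_{r-1,j})d_r,\qquad Y_s=\sum_{r=1}^s(\eta_r-\eta_{r-1})d_r .$$
Since $\Delta_0(j)=0$ for $j\in J$, dropping the coordinate $0$ from $\Phi_s$ yields
$$\sum_{j\in J}\mu_j|X_{s,j}-Y_s|^2\le\|u-u'\|^2\qquad(0\le s\le N).\tag{13}$$
Moreover, $Y_N=\tau\,U(T_wu-T_wu')$.

Let $u\ne u'$ and let $e\in H$ be a unit vector. The numbers $[Y_s,Ue]/\|u-u'\|$ and $[X_{s,j},Ue]/\|u-u'\|$ form a schedule for $w$. By (13) and the Cauchy–Schwarz inequality, it has all $q_s\le1$. The definition of $\tau$ gives
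$$\tau\langle T_wu-T_wu',e\rangle\le\tau\|u-u'\|.$$
Hence $T_w$ is nonexpansive.

Now take $u'=z\in\Omega$. Every $\Pi_j$ fixes $Uz$ and $\sum_r\theta_{s,r}=1$, so $c_s'=Uz$ for all $s$ and $T_wz=z$.

Because the schedule is monotone, $Z_j=Uz+X_{N,j}/\tau$ is a convex combination of $Uz$ and the points $c_r$ with $j_r=j$. Thus $Z_i\in UC_i$ and $Z_{-i}\in Q_i\times H$. Also $Z_j-UT_wu=(X_{N,j}-Y_N)/\tau$. By (13),
$$G(T_wu)\le\sum_{j\in J}\mu_j|Z_j-UT_wu|^2\le\|u-z\|^2/\tau^2 .$$
Taking the infimum over $z\in\Omega$ proves (12). ∎

For the lower bounds, let $K=H$ be infinite-dimensional. For $R>0$, let $\mathcal F_R$ be the class of problems (1) with $\|A\|\le1$ and $\operatorname{dist}(0,\Omega)\le R$.

A *deterministic method with $M$ projections* knows $R$ and the weights, and learns about the problem only by evaluating $A$, $A^*$, $P_{C_i}$ and $P_{Q_i}$. Each operator chosen, each argument, and the output may be arbitrary functions of the earlier answers. Whatever answers it receives, the method stops after finitely many evaluations, exactly $M$ of which are projections. It *follows $w$* if the labels of these projections always form the word $w$.

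**Lemma 5.** *Consider a deterministic method with $M$ projections and a probability vector $a=(a_1,\dots,a_N)$. There is a problem in $\mathcal F_R$, all of whose sets are affine, on which the output $x$ satisfies $G(x)\ge R^2F_w(a)$. Here $w$ is the order used by the method on that problem.*

*Proof.* Divide the run into phases $s=1,\dots,N$. Phase $2t$ is the $t$th projection, and $j_{2t}$ is its label. The odd phases contain the evaluations of $A$ and $A^*$ before, between and after the projections, and have $j_s=0$.

We choose orthonormal vectors $e_1,\dots,e_N$ during the run and write
$$z_s=R\sum_{l<s}\sqrt{a_l}\,e_l,\qquad \bar z=z_{N+1}.$$
In an even phase $s$, we answer by projecting onto $\operatorname{aff}\{z_r:r\le s,\ j_r=j_s\}$. In an odd phase $s$, we answer by projecting onto $\operatorname{aff}\{z_r:r\le s,\ j_r\ge0\}$. These answers involve only $e_1,\dots,e_{s-1}$. At the end of phase $s$, we choose $e_s$ orthogonal to these vectors and to all arguments submitted so far. We also choose $e_N$ orthogonal to the output $x$.

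After the run, put
$$S_j=\operatorname{aff}\bigl(\{z_r:j_r=j\}\cup\{\bar z\}\bigr),\qquad V=\operatorname{aff}\bigl(\{z_r:j_r\ge0\}\cup\{\bar z\}\bigr).\tag{14}$$
Since $z_1=0$, the set $V$ is a linear subspace. Let $C_i=S_i$, $Q_i=S_{-i}$ and $A=A^*=P_V$. Then $\bar z\in\Omega$ and $\|\bar z\|=R$, so the problem is in $\mathcal F_R$.

We check that the answers were correct. Let $y$ be an argument in phase $s$, and let $O$ be the orthogonal projection onto $\{e_s,\dots,e_N\}^\perp$. Then $Oy=y$ and $Oz_r=z_{\min(r,s)}$. So $O$ maps the true set, $S_{j_s}$ or $V$, into the subset used for the answer, and it does not increase distances to $y$. The two nearest points therefore coincide.

Next, $\bar z-z_s=R\sum_{l\ge s}\sqrt{a_l}\,e_l$. It follows from (14) that there is a schedule for $w$ with
$$Ax=R\sum_s\sqrt{a_s}(1-\eta_s)e_s,\qquad P_{S_j}Ax=R\sum_s\sqrt{a_s}(1-v_{s,j})e_s .$$
The vector $\bar z-z_N=R\sqrt{a_N}\,e_N$ lies in $V$ and is orthogonal to $x$, hence also to $Ax$. Thus $\eta_N=1$ if $a_N>0$. If $a_N=0$, we may reset $\eta_N=1$, since $j_N=0$.

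Finally, $C_i\subset V$ gives $\operatorname{dist}(x,C_i)\ge\operatorname{dist}(Ax,C_i)$. By Lemma 2(i),
$$G(x)\ge\sum_j\mu_j\|Ax-P_{S_j}Ax\|^2=R^2\sum_sa_sq_s\ge R^2F_w(a).\qquad∎$$

## 3. Main Results

We first state the algorithm and its convergence theorem.

**Theorem 6.** *Let $H$ and $K$ be real Hilbert spaces and let $A:H\to K$ be linear with $\|A\|\le1$. Let $\{C_i\}$ and $\{Q_i\}$ be finite or countable families of closed convex sets with $\Omega\ne\emptyset$. Let $f:H\to H$ be a $k$-contraction, $0\le k<1$. Given $x_0\in H$, numbers $\beta_n\in[0,1]$ and orders $w_n$, define*
$$u_n=\beta_nf(x_n)+(1-\beta_n)x_n,\qquad x_{n+1}=T_{w_n}u_n,\qquad n\ge0.\tag{15}$$
*Assume that*

(i) *$\beta_n\to0$ and $\sum\beta_n=\infty$;*

(ii) *$\tau(w_n)\to\infty$.*

*Then $\{x_n\}$ converges strongly to the unique point $x^\star=P_\Omega f(x^\star)$. Moreover,*
$$G(x_{n+1})\le\frac{\operatorname{dist}(u_n,\Omega)^2}{\tau(w_n)^2}\qquad(n\ge0),\tag{16}$$
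*where $\operatorname{dist}(u_n,\Omega)$ tends to $0$ and never exceeds*
$$R_0=\max\Bigl\{\|x_0-x^\star\|,\ \frac{\|f(x^\star)-x^\star\|}{1-k}\Bigr\}.$$

*Proof.* The set $\Omega$ is closed and convex and $P_\Omega f$ is a contraction, so $x^\star$ exists and is unique. Put $t_n=(1-k)\beta_n$ and $g=f(x^\star)-x^\star$. Then $u_n-x^\star=y_n+\beta_ng$, where
$$y_n=\beta_n\bigl(f(x_n)-f(x^\star)\bigr)+(1-\beta_n)(x_n-x^\star),\qquad\|y_n\|\le(1-t_n)\|x_n-x^\star\| .$$
By Lemma 4,
$$\|x_{n+1}-x^\star\|\le\|u_n-x^\star\|\le(1-t_n)\|x_n-x^\star\|+t_nR_0 .$$
Induction gives $\|x_n-x^\star\|\le R_0$ and $\|u_n-x^\star\|\le R_0$. In particular $\{f(x_n)\}$ is bounded, so $u_n-x_n\to0$.

Inequality (16) is (12). With (ii), it gives $G(x_n)\to0$. Hence $\operatorname{dist}(x_n,C_i)\to0$ and $\operatorname{dist}(Ax_n,Q_i)\to0$ for every $i$. These distances are continuous convex functions of $x_n$, so they are weakly lower semicontinuous. Every weak cluster point of $\{x_n\}$, and thus of $\{u_n\}$, therefore lies in $\Omega$. By (4) and boundedness,
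$$\limsup_{n\to\infty}\langle g,u_n-x^\star\rangle\le0 .$$

The inequality $\|y+h\|^2\le\|y\|^2+2\langle h,y+h\rangle$ now gives
$$\|x_{n+1}-x^\star\|^2\le(1-t_n)\|x_n-x^\star\|^2+t_n\,\frac{2\langle g,u_n-x^\star\rangle}{1-k}.$$
By Lemma 1, $x_n\to x^\star$. Then $u_n\to x^\star$ as well, so $\operatorname{dist}(u_n,\Omega)\to0$. ∎

The constant in (16) is the best possible, for every order and every choice of weights.

**Theorem 7.** *Let $K=H$ be infinite-dimensional, let $w$ be an order, and let $R>0$. Then*
$$\min_{\substack{\text{deterministic methods}\\ \text{following }w}}\ \ \sup_{\mathcal F_R}\ G(\text{output})=\frac{R^2}{\tau(w)^2}.\tag{17}$$
*The minimum is attained by the output $T_w0$. Its value is unchanged if all the sets are required to be affine.*

*Proof.* Lemma 4 gives $G(T_w0)\le R^2/\tau(w)^2$ on $\mathcal F_R$. By Lemma 2(ii), there is a probability vector $a$ with $F_w(a)=\tau(w)^{-2}$. Lemma 5, applied with this vector, gives the matching lower bound on a problem with affine sets. ∎

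Condition (ii) can be met along any recurrent control, however long the gaps between visits to a set may be.

**Corollary 8.** *Let $i_1,i_2,\dots$ contain every label of $J$ infinitely often, and put $\tau_M=\tau(i_1,\dots,i_M)$. Then $\tau_M\to\infty$, and the sequence can be cut into consecutive orders $w_0,w_1,\dots$ with the following property. Under the hypotheses of Theorem 6 other than* (ii), *the last iterate $\hat x_M$ of (15) completed within $M$ projections satisfies*
$$\hat x_M\to x^\star,\qquad G(\hat x_M)\le\frac{64R_0^2}{\tau_M^2}\ \ (M\ge0),\qquad \tau_M^2\,G(\hat x_M)\to0 .\tag{18}$$

*Proof.* Every finite order is a subsequence of a long enough prefix. By Lemma 3(i) and (iii), $\tau_M$ is nondecreasing and tends to infinity. Also $\tau_0=1$.

Let $M_0=0$, and let $M_{n+1}$ be the least $M$ with $\tau_M\ge2\tau_{M_n}$. Put $w_n=(i_{M_n+1},\dots,i_{M_{n+1}})$. If $n\ge1$ and $M_n\le M<M_{n+1}$, then $\hat x_M=x_n$, and Lemma 3(ii) gives
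$$\tau(w_{n-1})\ge\tfrac12(\tau_{M_n}-\tau_{M_{n-1}})\ge\tfrac14\tau_{M_n}\ge\tfrac18\tau_M .$$
So Theorem 6 applies and proves the assertions for $M\ge M_1$. For $M<M_1$ we have $\tau_M<2$ and $G(x_0)\le R_0^2$. ∎

For $f\equiv x_0=0$ we have $R_0=\operatorname{dist}(0,\Omega)$. By (17), this single strongly convergent run is then within a factor $64$ of the optimal worst case for its control, at every $M$.

Next we compare the best prescribed order with methods that choose the order as they go. For $M\ge1$, put
$$\varphi(M)=\min\Bigl\{\sum_{i\in\mathcal I}\frac{\mu_i}{(2n_i+1)^2}:\ n_i\in\{0,1,2,\dots\},\ \sum_in_i\le M\Bigr\}.$$
The minimum exists, because only the $M$ largest weights need receive a nonzero $n_i$.

**Theorem 9.** *Let $\mathcal I=\mathbb N$ and $\mu_{-i}=\mu_i$ for all $i$.*

(i) *Some order $w$ of length $M$ satisfies $\tau(w)^{-2}\le18\,\varphi(M)$.*

(ii) *If $K=H$ is infinite-dimensional, every deterministic method with $M$ projections has $G(\text{output})\ge R^2\varphi(M)/1536$ on some problem in $\mathcal F_R$.*

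(iii) *We have $\varphi(M)=O(M^{-2})$ if and only if $\Gamma=\sum_i\mu_i^{1/3}<\infty$. In that case, the orders in Theorem 6 can be chosen so that $G=o(M^{-2})$ at the last iterate completed within $M$ projections.*

*Proof.* (i) Take integers $n_i$ attaining $\varphi(M)$, and use each of the labels $\pm i$ exactly $\lfloor n_i/2\rfloor$ times in Lemma 3(iii). The bound follows from $2\lfloor n_i/2\rfloor+1\ge(2n_i+1)/3$. By Lemma 3(i), we may pad the order to length $M$.

(ii) Apply Lemma 5 with $a_s=1/(4M)$ for $s\le2M$ and $a_N=1/2$. It suffices to prove $F_w(a)\ge\varphi(M)/1536$ for every $w$ of length $M$. Fix a schedule in $\mathcal P$ and put
$$m_r=\max_{0\le l\le N,\ l\ne r}\frac{|\eta_l-\eta_r|}{|l-r|}>0 .$$

We first use the classical covering argument for the Hardy–Littlewood maximal function. Let $\lambda>0$, and consider the indices $r$ with $\eta_l-\eta_r>\lambda(l-r)$ for some $l>r$. Selecting from left to right, we cover them by disjoint intervals $[r,l)$ of this kind. Since $\eta$ is nondecreasing from $0$ to $1$, these intervals have total length at most $1/\lambda$. The case $l<r$ is symmetric. Hence at most $2/\lambda$ indices have $m_r>\lambda$. The $l$th largest $m_r$ is thus at most $2/l$, and
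$$\sum_{r=1}^{2M}\sqrt{m_r}\le4\sqrt M .$$
Let $B_i$ be the union of the pairs $\{s-1,s\}$ with $j_s=-i$. The $B_i$ are disjoint subsets of $\{1,\dots,2M\}$. Therefore the numbers
$$\nu_i=\frac{\sqrt M}{4}\sum_{r\in B_i}\sqrt{m_r}$$
satisfy $\sum_i\nu_i\le M$.

Fix $i$, and write $v_s=v_{s,-i}$ and $D_i=\sum_sa_s(v_s-\eta_s)^2$. The steps with $j_s=-i$ cut $\{0,\dots,N\}$ into intervals on which $v$ is constant. On each interval, replace this constant by the nearest number between the first and last values of $\eta$ there. This does not increase $D_i$ and keeps $v_0=0$, so it suffices to bound the new $D_i$ from below.

At a step with $j_s=-i$, we now have $v_{s-1}\le\eta_{s-1}=\eta_s\le v_s$. With $\delta_r=|v_r-\eta_r|$, this gives
$$v_N=\sum_{r\in B_i}\delta_r .$$
Each $r\in B_i$ is an endpoint of one of the intervals. Move $l$ places from $r$ into that interval. As long as $\delta_r-lm_r>0$, the difference $v-\eta$ keeps its sign and has modulus at least $\delta_r-lm_r$. The other endpoint is not reached in this way, since there $v-\eta$ is zero or has the opposite sign. Different $r\in B_i$ use disjoint sets of indices, because either their intervals or their signs differ. Consequently,
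$$D_i\ge\frac1{4M}\sum_{r\in B_i}\sum_{l\ge0}(\delta_r-lm_r)_+^2\ge\frac1{12M}\sum_{r\in B_i}\frac{\delta_r^3}{m_r}.$$
Hölder's inequality yields
$$v_N^3\le\Bigl(\sum_{r\in B_i}\frac{\delta_r^3}{m_r}\Bigr)\Bigl(\sum_{r\in B_i}\sqrt{m_r}\Bigr)^2\le192\,\nu_i^2D_i .$$
If $v_N\ge1/2$, then $1536\,\nu_i^2D_i\ge1$. If $v_N<1/2$, then $D_i\ge a_N(1-v_N)^2\ge1/8$. In both cases,
$$D_i\ge\frac1{1536\,(2\lfloor\nu_i\rfloor+1)^2}.$$
Thus $\sum_sa_sq_s\ge\sum_i\mu_iD_i\ge\varphi(M)/1536$.

(iii) If $\Gamma<\infty$, the choice $n_i=\lfloor M\mu_i^{1/3}/\Gamma\rfloor$ gives $\varphi(M)\le\Gamma^3/M^2$. Conversely, if the $n_i$ attain $\varphi(M)$, Hölder's inequality gives
$$\Bigl(\sum_{i\le M}\mu_i^{1/3}\Bigr)^3\le\varphi(M)\Bigl(\sum_{i\le M}(2n_i+1)\Bigr)^2\le9M^2\varphi(M).$$
For the last assertion, take $w_n$ of length $2^n$ as in (i). Then $x_{n+1}$ is completed after $2^{n+1}-1$ projections, and (16) gives $G(x_{n+1})=o(4^{-n})$. ∎

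**Remark 10.** No admissible choice of parameters gives (2) such a worst-case rate. Fix $n\ge1$. Take $H=K=\mathbb R^2$, $A=\operatorname{diag}(1,\varepsilon)$ with $\varepsilon^2=1/(4n)$, $C_i=H$, $Q_i=\{0\}$ and $f\equiv x_0=(0,R)$. The second coordinate of the iterates stays in $[0,R]$, and each step multiplies it by at least $1-2\varepsilon^2$. After $n$ steps it is at least $R/2$. Hence $\operatorname{dist}(Ax_n,Q_i)^2\ge R^2/(16n)$ for every $i$.

For finite families, we finish by finding the sharp leading constant for the cyclic order used in [4].

**Theorem 11.** *Let $\mathcal I=\{1,\dots,p\}$, $\mu_j=1/(2p)$ and $\kappa=\sqrt{(2p^2+1)/24}$. Let $w_n$ consist of the first $2n$ terms of the periodic sequence $-1,1,-2,2,\dots,-p,p,-1,1,\dots$. Then*
$$\frac n\kappa-\sqrt3\le\tau(w_n)\le\frac n\kappa+\sqrt{2p}.\tag{19}$$
*Hence Theorem 6 applies to these orders, and for fixed $p$ the optimal value (17) is asymptotic to $(2p^2+1)R^2/(24n^2)$.*

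*Proof.* Call the $t$th pair of projections round $t$. In a schedule, let $b_t$ and $b'_t$ be the positions reached in round $t$ by the followers with negative and positive label, respectively. Put $b_t=b_t'=0$ for $t\le0$. Let $\ell_t$ be the leader's position during the negative step of round $t$. Just before that step,
$$2p\,q=\sum_{l=1}^{p}(b_{t-l}-\ell_t)^2+\sum_{l=1}^{p}(b'_{t-l}-\ell_t)^2 .$$
Just after it, the first sum runs over $0\le l\le p-1$ instead.

Consider the model positions
$$\ell_t=t,\qquad b_t=t+\frac p2,\qquad b_t'=t+\frac{p+1}2\qquad(t\in\mathbb Z),$$
in which the leader advances at the positive steps. The two sums equal $p(p^2+2)/12$ and $p(p^2-1)/12$, so $q=\kappa^2$ in every state. Before round $1$, all positions are at most $(p+1)/2$. Applying $\xi\mapsto(\xi-(p+1)/2)_+/\kappa$ to all positions therefore gives a schedule with all $q_s\le1$ and
$$\eta_N\ge\frac{n-(p-1)/2}{\kappa}\ge\frac n\kappa-\sqrt3 .$$

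Conversely, take any schedule with all $q_s\le1$. Form the weighted inner product of its deviations $v_{s,j}-\eta_s$ with those of the model, just before and just after the negative step of round $t$, and average the two values. The terms in $\ell_t$ cancel, and the Cauchy–Schwarz inequality gives
$$\frac1{4p}\Bigl(\sum_{l=1}^{p}+\sum_{l=0}^{p-1}\Bigr)\Bigl(\frac p2-l\Bigr)b_{t-l}+\frac1{2p}\sum_{l=1}^p\Bigl(\frac{p+1}2-l\Bigr)b'_{t-l}\le\kappa .$$
The coefficients of $b$ sum to zero and have nonnegative partial sums, and the same holds for those of $b'$. Summation by parts rewrites the left side as
$$\sum_{l=0}^{p-1}\rho_l(b_{t-l}-b_{t-l-1})+\sum_{l=1}^{p-1}\rho'_l(b'_{t-l}-b'_{t-l-1}),\qquad\rho_l,\rho_l'\ge0 .$$
Inserting the model shows that $\sum\rho_l+\sum\rho'_l=\kappa^2$. Summing over $t=1,\dots,n$ gives
$$\sum_l\rho_lb_{n-l}+\sum_l\rho_l'b'_{n-l}\le n\kappa .$$
The numbers $b_{n-l}$ and $b'_{n-l}$ here are final positions of followers. Since $q_N\le1$, each is at least $\eta_N-\sqrt{2p}$. Hence $\eta_N\le n/\kappa+\sqrt{2p}$, which proves (19). ∎
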